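\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ssldbo}{S$^3$LDBO}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\vb}{\bar{v}}
\newcommand{\ub}{\bar{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bD}{\mathbf{D}}
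\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\mean}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\mn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof of \ssldbo\\ for Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ssldbo\ is a single-loop method for decentralized bilevel optimization whose agents evaluate derivatives only in a random fraction of the iterations. Yin, Dong, Ma, Wang and Yang derive its $\mathcal{O}(1/K)$ rate from a Lyapunov function with twelve terms. We give a short proof of this rate for the same algorithm, under the same assumptions on the functions and the network. The proof compares each agent's next iterate with one exact centralized step taken from the network average. The error of this comparison and the length of the centralized step bound each other, and the product of the two factors is $1/2$. The argument covers every snapshot probability and needs three explicit stepsize inequalities. These replace the original stepsize conditions, which we show by a quadratic example to be insufficient as printed.
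\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} the agents of a network tune shared hyperparameters while training a shared model, they face two nested optimization problems and have no server to coordinate them. With $n$ agents, this task is modeled by the decentralized bilevel optimization (DBO) problem
\begin{equation}\label{DBO}
\begin{aligned}
&\min_{x\in\R^d}\ \Phi(x):=F(x,y^*(x)),\\
&\ \text{s.t.}\ \ y^*(x)=\arg\min_{y\in\R^q} f(x,y),
\end{aligned}
\end{equation}
where $F=\mean F_i$ and $f=\mean f_i$. Agent $i$ knows only $F_i$ and $f_i$, and it exchanges vectors only with its neighbors.

Yin, Dong, Ma, Wang and Yang \cite{yin} introduced the \ssldbo\ algorithm for \eqref{DBO}. Their main theorem \cite[Theorem~III.2]{yin} states that, with constant stepsizes, the squared hypergradient and the squared consensus errors, averaged over $K$ iterations, are $\mathcal{O}(1/K)$ in expectation. Their proof combines twelve quantities into a Lyapunov function and imposes more than forty upper bounds on the stepsizes. In this paper, we obtain the rate from two inequalities between two numbers.

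\subsection{Related work}
\paragraph{Bilevel optimization}
The regularity of $y^*$ and $\nabla\Phi$ goes back to Ghadimi and Wang \cite{ghadimi}. The SOBA framework of Dagr\'eou et al.\ \cite{dagreou} updates $x$, $y$ and an auxiliary vector $v$ simultaneously. For centralized single-loop methods, Zhou et al.\ \cite{zhou} sharpen the known rates by keeping the error recursions unsquared for as long as possible. Recursions of this kind are also used by Suonper\"a and Valkonen \cite{suonpera}, and we treat $y$ and $v$ in the same way.

\paragraph{Decentralized bilevel optimization}
The SLDBO algorithm of Dong et al.\ \cite{dong} combines SOBA with gradient tracking. It also projects $v$ onto a ball, which makes the local directions Lipschitz continuous without any heterogeneity assumption. We rely on this observation. \ssldbo\ adds the snapshot technique of Song et al.\ \cite{song} to SLDBO, and its analysis extends the nine-term Lyapunov function of \cite{dong}. The papers \cite{yin,dong} are the closest to ours. Other corrections for heterogeneity are studied in \cite{zhu}.

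\paragraph{Small-gain arguments}
The small-gain principle \cite{zames} says that a feedback loop is stable if the product of its gains is less than one. For single-level gradient tracking, norms summed over time were used by Xu et al.\ \cite{xu}, and the small-gain theorem by Nedi\'c, Olshevsky and Shi \cite{nedic}. The view of a decentralized method as a centralized method in feedback with a consensus scheme is developed in \cite{han,vanscoy,carnevale}. We take our strategy from these works. Our contribution is a choice of error variable that lets this strategy handle the snapshot, the projection and three different stepsizes together.

\subsection{Main results}
\begin{itemize}
\item We prove the $\mathcal{O}(1/K)$ bounds of \cite[Theorem~III.2]{yin} for every snapshot probability and every admissible network. The convergence in probability in \cite[Theorem~III.3]{yin} follows at once, and in fact holds almost surely.

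\item The proof is self-contained. One error variable, defined in \eqref{signals}, accounts for the consensus errors in $x$, $y$ and $v$, for the noise in the averaged iteration, and for the failure of the projection to commute with averaging. Each network estimate is proved once for all three variables. There are no Lyapunov weights to choose, and the projection lemma of \cite{choi} used in \cite{yin} is not needed.

\item Our stepsize conditions \eqref{steps} differ from those printed in \cite[(55)]{yin}. Some change is unavoidable: Proposition~\ref{prop:example} gives an instance that satisfies the printed conditions and on which the algorithm diverges.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:alg} states the algorithm and the theorems. Section~\ref{sec:example} compares the two sets of stepsize conditions, and Section~\ref{sec:conclude} concludes. Appendix~\ref{appendix} contains the whole convergence proof.

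\section{Preliminaries}\label{sec:prelim}
Subscripts $1$ and $2$ on $\nabla$ indicate differentiation in $x$ and $y$. Vectors carry the Euclidean norm, and $\mathcal{P}_r$ is the projection onto the ball of radius $r$ about the origin. As in \cite{yin}, the optimal value $F^*$ of \eqref{DBO} is taken to be finite. The next two assumptions are those of \cite[Section~II]{yin}.

\begin{assumption}\label{A1}
There are constants $\sigma>0$ and $L_{F,0},L_{F,1},L_{f,1},L_{f,2}\ge0$ such that, for all $x$ and $i$:
\begin{enumerate}
\item $f(x,\cdot)$ is $\sigma$-strongly convex;
\item $F_i$ has an $L_{F,1}$-Lipschitz gradient;
\item $\|\nabla_2F(x,y^*(x))\|\le L_{F,0}$;
\item $f_i$ is twice differentiable, $\nabla f_i$ is $L_{f,1}$-Lipschitz, and $\nabla^2_{12}f_i$ and $\nabla^2_{22}f_i$ are $L_{f,2}$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}[Network topology]\label{A2}
The matrix $W=(w_{ij})\in\R^{n\times n}$ is nonnegative, symmetric and doubly stochastic, with $w_{ij}=0$ for distinct agents that are not neighbors. Its eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ obey $\rho:=\max\{|\lambda_2|,|\lambda_n|\}<1$.
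\end{assumption}

Put $r_v:=L_{F,0}/\sigma$ and
\[
L:=2(L_{F,1}+L_{f,1}+r_vL_{f,2}),\qquad \kappa:=L/\sigma .
\]
Since $\sigma\le L_{f,1}$, we have $\kappa\ge2$.

A bold letter denotes a \emph{stack} $\ba=(a_1,\dots,a_n)$ with one vector per agent. We write
\[
\|\ba\|^2:=\mean\|a_i\|^2,\quad \bar a:=\mean a_i,\quad \ba_\perp:=\ba-\bar a .
\]
Here a single vector is identified with the stack of its $n$ copies, which has the same norm. Thus $\|\ba\|^2=\|\bar a\|^2+\|\ba_\perp\|^2$. The map $(W\ba)_i:=\sum_jw_{ij}a_j$ fixes constant stacks, preserves averages, and satisfies
\begin{equation}\label{mix}
\|W\ba\|\le\|\ba\|,\qquad \|W\ba_\perp\|\le\rho\|\ba_\perp\| .
\end{equation}

\section{The \ssldbo\ Algorithm}\label{sec:alg}

\subsection{The algorithm in compact form}
We collect the three variables into $u=(x,y,v)$. Let
\[
\cU:=\{u:\|v\|\le r_v\},\qquad \Pi u:=(x,y,\mathcal{P}_{r_v}[v]),
\]
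and let $\Gamma:=\operatorname{diag}(\alpha I_d,\beta I_q,\eta I_q)$ hold the stepsizes. On stacks, $\Pi$ and $\Gamma$ act agent by agent. The direction of agent $i$ is
\[
D_i(u):=\begin{pmatrix}
\nabla_1F_i(x,y)-\nabla^2_{12}f_i(x,y)v\\
\nabla_2f_i(x,y)\\
\nabla^2_{22}f_i(x,y)v-\nabla_2F_i(x,y)
\end{pmatrix}.
\]
We set $\bD(\bu):=(D_1(u_1),\dots,D_n(u_n))$ and $D:=\mean D_i$. The three blocks of $D$ are called $D_x$, $D_y$ and $D_v$.

Algorithm~\ref{alg} is \cite[Algorithm~1]{yin} in this notation. In the symbols of that paper, $t_i=(t_{x,i},t_{y,i},-t_{v,i})$ is the tracker and $s_i=(d_{\tilde x,i},d_{\tilde y,i},-d_{\tilde v,i})$ is the stored snapshot. The vector $\bdel^k$ is defined for every $k$, but the agents compute it only when $\xi^k=1$.

\begin{algorithm}[t]
\caption{\ssldbo\ \cite{yin}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $p\in(0,1]$; $\alpha,\beta,\eta>0$; $u_i^0\in\cU$ for all $i$; $\bt^0=\bs^0=0$.
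\FOR{$k=0,1,2,\dots$}
\STATE Draw $\xi^k\sim\mathrm{Bernoulli}(p)$, common to all agents and independent of the past.
\STATE With $\bdel^k:=\bD(\bu^k)-\bs^k$, set
\begin{align*}
\bz^k&=\bt^k+\xi^k\bdel^k/p,\\
\bu^{k+1}&=\Pi W(\bu^k-\Gamma\bz^k),\\
\bt^{k+1}&=W(\bt^k+\xi^k\bdel^k),\\
\bs^{k+1}&=\bs^k+\xi^k\bdel^k .
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates are meant to follow $u^*(x):=(x,y^*(x),v^*(x))$, where
\[
v^*(x):=[\nabla^2_{22}f(x,y^*(x))]^{-1}\nabla_2F(x,y^*(x)).
\]
Assumption~\ref{A1} gives $\|v^*(x)\|\le r_v$, so $u^*(x)\in\cU$. Implicit differentiation of $\nabla_2f(x,y^*(x))=0$ yields the usual hypergradient formula, which is the first block of
\begin{equation}\label{hg}
D(u^*(x))=(\nabla\Phi(x),0,0).
\end{equation}

\subsection{Convergence results}
With $h:=p^{3/2}(1-\rho)^2/(40L)$, our stepsize conditions are
\begin{equation}\label{steps}
\beta\le\frac{h}{\kappa},\qquad \eta\le\frac{h}{\kappa^2},\qquad \alpha\le\frac{\min\{\beta,\eta\}}{10\kappa^3}.
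\end{equation}
The initial point enters the bounds only through
\[
\Delta_0:=\Phi(\xb^0)-F^*+\|\bu^0-u^*(\xb^0)\|^2+\|\bD(\bu^0)\|^2 .
\]

\begin{theorem}[\textbf{Convergence in expectation}]\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} and the conditions \eqref{steps} hold. There is a constant $C$, depending only on $L,\sigma,p,\rho,\alpha,\beta,\eta$, such that Algorithm~\ref{alg} satisfies
\begin{equation}\label{summable}
\sum_{k=0}^\infty\E\big[\|\nabla\Phi(\xb^k)\|^2+\|\bu^k-\ub^k\|^2\big]\le C\Delta_0 .
\end{equation}
In particular, the following hold for every $K\ge1$.
\begin{enumerate}
\item Consensus error. For each $a\in\{x,y,v\}$,
\[
\E\Big[\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\|a_i^k-\bar a^k\|^2\Big]\le\frac{C\Delta_0}{K}.
\]
\item Stationarity.
\[
\E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(\xb^k)\|^2\Big]\le\frac{C\Delta_0}{K}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Almost sure convergence}]\label{thm:as}
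Under the hypotheses of Theorem~\ref{thm:main}, the quantity
\[
R_k:=\|\nabla\Phi(\xb^k)\|^2+\|\bu^k-\ub^k\|^2
\]
tends to zero almost surely. Hence $\mathrm{Prob}\{R_k\ge\varepsilon\}\to0$ for every $\varepsilon>0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{appendix}.

\section{The stepsize conditions}\label{sec:example}
This section explains why we use \eqref{steps} in place of \cite[(55)]{yin}. The convergence proof does not depend on it. Following \cite{yin}, write $L_1:=L_{F,1}+r_vL_{f,2}$.

\begin{proposition}\label{prop:example}
There is an instance satisfying Assumptions~\ref{A1} and~\ref{A2}, $p+\rho>1$ and \cite[(55)]{yin} for which $\E\|\nabla\Phi(\xb^k)\|^2$ grows geometrically.
\end{proposition}

\begin{proof}
Take $n=2$, $d=q=1$, $p=0.9$, $w_{11}=w_{22}=5/8$ and $w_{12}=w_{21}=3/8$, so that $\rho=1/4$. With $\sigma=10^{-4}$, let
\[
F_i=\tfrac{\sigma}{2}x^2-2\sigma(y-x)^2,\qquad f_i=\tfrac{\sigma}{2}(y-x)^2 .
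\]
Then $y^*(x)=x$ and $\Phi(x)=\sigma x^2/2$. Assumption~\ref{A1} holds with $L_{F,0}=\sigma$, $L_{F,1}=8\sigma$, $L_{f,1}=2\sigma$ and $L_{f,2}=0$, so $r_v=1$.

Four of the bounds in \cite[(55)]{yin} involve a second stepsize. One bounds $\eta$ by a positive multiple of $\sqrt\beta$, and the other three are
\[
\alpha\le\frac{\sigma}{20L_1^2}\,\beta,\quad \alpha\le\frac{\sigma}{15L_{f,1}^2}\,\eta,\quad \alpha\le\frac{1-\rho}{\sqrt5\rho}\,\eta .
\]
Here all three coefficients exceed $1$. Every remaining bound is a positive constant. Hence $\alpha=\beta=\eta=\gamma$ is admissible for all small $\gamma>0$.

Start both agents at $(1,0,0)$. Put $a_k=\E\xb^k$, $b_k=\E[\xb^k-2\yb^k]$ and $\nu_k=\E\vb^k\le1$. Since $\bar t^k=\bar s^k$ and $D_1=D_2$ is linear, we have $\E\bar z^k=D(\E\ub^k)$. From $D_x=\sigma(4y-3x+v)$ and $D_y=\sigma(y-x)$ we get
\begin{align*}
b_{k+1}&=b_k+\gamma\sigma(b_k-\nu_k),\\
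a_{k+1}&=a_k+\gamma\sigma(a_k+2b_k-\nu_k).
\end{align*}
As $a_0=b_0=1$, induction gives $b_k\ge1$ and $a_k\ge(1+\gamma\sigma)^k$. By Jensen's inequality, $\E\|\nabla\Phi(\xb^k)\|^2\ge\sigma^2(1+\gamma\sigma)^{2k}$.
\end{proof}

\begin{remark}[Dependence on $p$ and $\rho$]
The conditions \cite[(55)]{yin} presuppose $p+\rho>1$, although a remark there indicates how to lift this restriction. They bound each stepsize by
\[
\sqrt{(p+\rho-1)(1-\rho)^7p^2/(5120\rho)} .
\]
Since $p+\rho-1\le p\rho$, this is at most $p^{3/2}(1-\rho)^{7/2}/71$. The corresponding factor in \eqref{steps} is $p^{3/2}(1-\rho)^2$.
\end{remark}

\begin{remark}[Dependence on $\sigma$]
For fixed $L_1$ and $L_{f,1}$, the conditions \eqref{steps} ask for $\beta=\mathcal{O}(\sigma)$, $\eta=\mathcal{O}(\sigma^2)$ and $\alpha=\mathcal{O}(\sigma^3\min\{\beta,\eta\})$. The Lyapunov argument of \cite{yin}, with the weights chosen there, needs at least as much. The bound on $\beta$ is part of \cite[(55)]{yin}. The coefficient $A_2$ in that argument is nonnegative only if $\eta\le\beta\sigma^2/(6L_1^2)$. Finally, its recursions for the errors in $\yb^k$ and $\vb^k$ contain $\|\xb^{k+1}-\xb^k\|^2$ with factors of order at least $1/(\beta\sigma^3)$ and $1/(\eta\sigma^3)$. These terms are missing from the coefficient $A_1$, and absorbing them requires $\alpha=\mathcal{O}(\sigma^3\min\{\beta,\eta\})$.
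\end{remark}

\section{Concluding remarks}\label{sec:conclude}
The rate of \ssldbo\ rests on two facts. Stale derivatives and incomplete mixing cause errors only in proportion to the motion of the iterates. Conversely, once the initial transient is discounted, the centralized iteration moves only in proportion to the errors fed into it, with a factor that shrinks with the stepsizes. The first fact does not use the bilevel structure, and the second does not use the network, so each can be reused when the other half of the algorithm is changed. We have not tried to optimize the powers of $\kappa$, $p$ and $1-\rho$ in \eqref{steps}.

\appendices
\onecolumn
\section{Proof of the convergence results}\label{appendix}
The hypotheses of Theorem~\ref{thm:main} are in force throughout. By \eqref{steps}, every stepsize is at most $h\le1/L$. All iterates $u_i^k$ lie in the convex set $\cU$, and hence so does $\ub^k$.

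\subsection{Notation and roadmap}
Fix $K\ge1$. For a sequence $a=(a^k)_{k\ge0}$ of random vectors or stacks, define
\[
\mn{a}:=\Big(\sum_{k=0}^{K-1}\E\|a^k\|^2\Big)^{1/2},\qquad a^+:=(a^{k+1})_{k\ge0}.
\]
By Minkowski's inequality, a pointwise bound $\|a^k\|\le\|b^k\|+\|c^k\|$ implies $\mn{a}\le\mn{b}+\mn{c}$. All such norms below are finite, because each iterate takes finitely many values.

We write $A\preceq B$ if $A\le B+C'\sqrt{\Delta_0}$ for some $C'$ depending only on $L,\sigma,p,\rho,\alpha,\beta,\eta$. The symbol thus hides an \emph{additive} term independent of $K$, and never a factor. If $a^0$ is deterministic, then $\mn{a}\le\|a^0\|+\mn{a^+}$. Therefore, for $\theta\in(0,1]$ depending only on the same parameters,
\begin{equation}\label{shift}
\|a^0\|\preceq0\quad\text{and}\quad\mn{a^+}\preceq(1-\theta)\mn{a}+B\qquad\Longrightarrow\qquad\mn{a}\preceq B/\theta .
\end{equation}
In each use of \eqref{shift}, the condition $\|a^0\|\preceq0$ follows from $\bt^0=\bs^0=0$, the definition of $\Delta_0$, and the identity $\|\bu^0-u^*(\xb^0)\|^2=\|\bu^0_\perp\|^2+\|\ub^0-u^*(\xb^0)\|^2$.

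Let $T(u):=\Pi(u-\Gamma D(u))$ be one exact centralized step. We define the \emph{error}, the \emph{motion} and the scaled \emph{consensus error} by
\begin{equation}\label{signals}
\be^k:=\Gamma^{-1}\big(\bu^{k+1}-T(\ub^k)\big),\qquad m^k:=T(\ub^k)-\ub^k,\qquad \bc^k:=\Gamma^{-1}(\bu^k-\ub^k),
\end{equation}
and put $\cE:=\mn{\be}$ and $\cM:=\mn{m}$. Lemma~\ref{lem:network} shows that $\cE\preceq\cM/(16h)$, and Lemma~\ref{lem:bilevel} shows that $\cM\preceq8h\cE$. Together they bound $\cE$ independently of $K$.

We first record the standard regularity facts (compare \cite{ghadimi,dagreou,dong}).

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Each $D_i$, and hence $D$, is $L$-Lipschitz on $\cU$.
\item[(b)] The maps $y^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $2\kappa^2$ and $2\kappa^2L$, respectively.
\item[(c)] For $u=(x,y,v)\in\cU$, the $y$- and $v$-blocks of $T(u)$ satisfy
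\begin{align*}
\|T_y(u)-y^*(x)\|&\le(1-\beta\sigma)\|y-y^*(x)\|,\\
\|T_v(u)-v^*(x)\|&\le(1-\eta\sigma)\|v-v^*(x)\|+\eta L\|y-y^*(x)\| .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H$ and $H'$ be the values of $\nabla^2_{12}f_i$, or of $\nabla^2_{22}f_i$, at $u,u'\in\cU$. Then $Hv-H'v'=(H-H')v+H'(v-v')$ has norm at most $(r_vL_{f,2}+L_{f,1})\|u-u'\|$. So each of the three blocks of $D_i$ is $(L/2)$-Lipschitz.

(b) Let $(x,y,v)=u^*(x)$ and $(x',y',v')=u^*(x')$. The blocks $D_y=\nabla_2f$ and $D_v$ vanish at both points. Strong convexity and (a) therefore give
\begin{align*}
\sigma\|y'-y\|&\le\|\nabla_2f(x,y')\|=\|\nabla_2f(x,y')-\nabla_2f(x',y')\|\le L\|x-x'\|,\\
\sigma\|v'-v\|&\le\|D_v(x,y,v')\|=\|D_v(x,y,v')-D_v(x',y',v')\|\le L\sqrt{1+\kappa^2}\,\|x-x'\| .
\end{align*}
Hence $y^*$ is $\kappa$-Lipschitz and $u^*$ is Lipschitz with constant $1+\kappa^2\le2\kappa^2$. The claim for $\nabla\Phi$ follows from \eqref{hg} and (a).

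(c) We have
\[
D_y(u)=\widetilde H\,(y-y^*(x)),\qquad D_v(u)=H\,(v-v^*(x))+D_v(x,y,v^*(x)),
\]
where $H=\nabla^2_{22}f(x,y)$ and $\widetilde H$ is the average of $\nabla^2_{22}f(x,\cdot)$ over the segment from $y^*(x)$ to $y$. Both matrices are symmetric with spectrum in $[\sigma,L]$. So $I-\beta\widetilde H$ and $I-\eta H$ have operator norms at most $1-\beta\sigma$ and $1-\eta\sigma$. By \eqref{hg} and (a), $\|D_v(x,y,v^*(x))\|\le L\|y-y^*(x)\|$. Finally, $\mathcal{P}_{r_v}$ is nonexpansive and fixes $v^*(x)$.
\end{proof}

\subsection{A lemma for the consensus error}

\begin{lemma}\label{lem:network}
We have $\mn{\bc}\preceq\cE$ and $\cE\preceq\cM/(16h)$.
\end{lemma}

\begin{proof}
Since $T(\ub^k)$ is common to all agents, $\bc^{k+1}=\be^k_\perp$. Thus $\mn{\bc^+}\le\cE$, and \eqref{shift} with $\theta=1$ gives $\mn{\bc}\preceq\cE$.

\emph{The snapshot.} By the update of $\bs^k$ and by \eqref{signals},
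\[
\bdel^{k+1}=(1-\xi^k)\bdel^k+\bD(\bu^{k+1})-\bD(\bu^k),\qquad \bu^{k+1}-\bu^k=m^k+\Gamma(\be^k-\bc^k).
\]
As $\xi^k$ is independent of $\bdel^k$, we have $\mn{(1-\xi)\bdel}=\sqrt{1-p}\,\mn{\bdel}\le(1-p/2)\mn{\bdel}$. Lemma~\ref{lem:basic}(a) and \eqref{shift} yield
\begin{equation}\label{snapshot}
\mn{\bdel}\preceq\frac{2L}{p}\,(\cM+2h\cE).
\end{equation}

\emph{The tracker.} By \eqref{mix}, $\|\bt^{k+1}_\perp\|\le\rho\|\bt^k_\perp\|+\rho\|\bdel^k\|$, so \eqref{shift} gives $\mn{\bt_\perp}\preceq\frac{\rho}{1-\rho}\mn{\bdel}$. The averages $\bar t^k$ and $\bar s^k$ start at zero and receive the same increments, so they are equal. Hence $\bar t^k+\bar\delta^k=\mean D_i(u_i^k)$, and
\[
\bz^k-D(\ub^k)=\bt^k_\perp+\Big(\frac{\xi^k}{p}\bdel^k-\bar\delta^k\Big)+\mean\big(D_i(u_i^k)-D_i(\ub^k)\big).
\]
Given $\bdel^k$, the middle term has second moment $\|\bdel^k\|^2/p-\|\bar\delta^k\|^2\le\|\bdel^k\|^2/p$. The last term has norm at most $L\|\bu^k-\ub^k\|\le Lh\|\bc^k\|$. Therefore
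\begin{equation}\label{tracker}
\mn{\bz-D(\ub)}\preceq\Big(\frac{\rho}{1-\rho}+\frac1{\sqrt p}\Big)\mn{\bdel}+Lh\cE\le\frac{\mn{\bdel}}{\sqrt p\,(1-\rho)}+Lh\cE .
\end{equation}

\emph{The iterates.} Since $W$ fixes constant stacks,
\[
\bu^{k+1}=\Pi W(\bu^k-\Gamma\bz^k),\qquad T(\ub^k)=\Pi W\big(\ub^k-\Gamma D(\ub^k)\big).
\]
The map $\Pi$ is nonexpansive on each of the three blocks separately, and $\Gamma$ is a scalar on each block. So $\Pi$ is nonexpansive for the norm $\|\Gamma^{-1}\cdot\|$. As $W$ commutes with $\Gamma$ and $\bc^k$ has average zero, \eqref{mix} gives
\[
\|\be^k\|\le\big\|W\big(\bc^k-\bz^k+D(\ub^k)\big)\big\|\le\rho\|\bc^k\|+\|\bz^k-D(\ub^k)\| .
\]
Thus $(1-\rho)\cE\preceq\mn{\bz-D(\ub)}$. Inserting \eqref{tracker} and then \eqref{snapshot}, we obtain
\[
\cE\preceq\frac{L}{p^{3/2}(1-\rho)^2}\,(2\cM+5h\cE)=\frac{\cM}{20h}+\frac{\cE}{8},
\]
which implies $\cE\preceq\cM/(16h)$.
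\end{proof}

\subsection{A lemma for the convergence rate}

\begin{lemma}\label{lem:bilevel}
We have $\mn{\nabla\Phi(\xb)}\preceq5\kappa^2\cE$ and $\cM\preceq8h\cE$.
\end{lemma}

\begin{proof}
Averaging the definition of $\be^k$ shows that $\ub^k$ follows a perturbed centralized iteration:
\begin{equation}\label{average}
\ub^{k+1}=T(\ub^k)+\Gamma\bar e^k,\qquad \mn{\bar e}\le\cE .
\end{equation}
Its $x$-block reads $\xb^{k+1}=\xb^k-\alpha g^k$, where $g^k:=D_x(\ub^k)-\bar e_x^k$. Put
\[
Y:=L\mn{\yb-y^*(\xb)},\qquad V:=L\mn{\vb-v^*(\xb)},\qquad S:=Y+V+\cE .
\]
By \eqref{hg} and Lemma~\ref{lem:basic}(a), and because $D_y$ does not depend on $v$,
\begin{equation}\label{directions}
\mn{D_x(\ub)-\nabla\Phi(\xb)}\le Y+V,\qquad \mn{D_y(\ub)}\le Y,\qquad \mn{D_v(\ub)}\le Y+V .
\end{equation}
In particular, $\mn{g-\nabla\Phi(\xb)}\le S$.

\emph{The upper level.} Since $\nabla\Phi$ is $2\kappa^2L$-Lipschitz and $\alpha\kappa^2L\le1/4$,
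\[
\Phi(\xb^{k+1})-\Phi(\xb^k)\le-\alpha\langle\nabla\Phi(\xb^k),g^k\rangle+\frac\alpha4\|g^k\|^2
=\frac\alpha2\Big(\|g^k-\nabla\Phi(\xb^k)\|^2-\|\nabla\Phi(\xb^k)\|^2-\frac12\|g^k\|^2\Big).
\]
Summing over $k<K$, using $\Phi\ge F^*$ and taking expectations, we get $\mn{\nabla\Phi(\xb)}^2+\frac12\mn{g}^2\le S^2+2\Delta_0/\alpha$. Hence
\begin{equation}\label{descent}
\mn{\nabla\Phi(\xb)}\preceq S,\qquad \mn{g}\preceq\sqrt2\,S .
\end{equation}

\emph{The lower level.} By \eqref{average} and Lemma~\ref{lem:basic}(b) and (c),
\begin{align*}
\|\yb^{k+1}-y^*(\xb^{k+1})\|&\le(1-\beta\sigma)\|\yb^k-y^*(\xb^k)\|+\beta\|\bar e^k\|+\kappa\alpha\|g^k\|,\\
\|\vb^{k+1}-v^*(\xb^{k+1})\|&\le(1-\eta\sigma)\|\vb^k-v^*(\xb^k)\|+\eta L\|\yb^k-y^*(\xb^k)\|+\eta\|\bar e^k\|+2\kappa^2\alpha\|g^k\| .
\end{align*}
Applying \eqref{shift} and $\alpha\le\min\{\beta,\eta\}/(10\kappa^3)$, we find
\begin{equation}\label{lower}
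Y\preceq\kappa\cE+\frac{\mn{g}}{10\kappa},\qquad V\preceq\kappa(Y+\cE)+\frac{\mn{g}}{5}.
\end{equation}
Since $1+\kappa\le3\kappa/2$ and $7\sqrt2/20<1/2$, the bounds \eqref{lower} and \eqref{descent} give
\[
S\preceq(1+\kappa)(Y+\cE)+\frac{\mn{g}}5\preceq\frac94\kappa^2\cE+\frac7{20}\mn{g}\preceq\frac94\kappa^2\cE+\frac S2 .
\]
Thus $S\preceq5\kappa^2\cE$, and \eqref{descent} proves the first claim. Substituting $\mn{g}\preceq5\sqrt2\kappa^2\cE$ into \eqref{lower} also gives $Y\preceq2\kappa\cE$.

\emph{The motion.} As $\Pi\ub^k=\ub^k$, we have $\|m^k\|\le\|\Gamma D(\ub^k)\|$. By \eqref{directions}, \eqref{descent} and $2\alpha\le\eta/5$,
\[
\cM\preceq2\alpha S+\beta Y+\eta S\preceq(2\beta\kappa+6\eta\kappa^2)\,\cE\le8h\cE ,
\]
where the last step is \eqref{steps}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemmas~\ref{lem:network} and~\ref{lem:bilevel} give $\cE\preceq\cM/(16h)\preceq\cE/2$. Since $\cE$ is finite, $\cE\preceq0$. The same two lemmas then yield
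\[
\mn{\nabla\Phi(\xb)}\preceq5\kappa^2\cE\preceq0,\qquad \mn{\bu-\ub}\le h\mn{\bc}\preceq h\cE\preceq0 .
\]
That is, $\mn{\nabla\Phi(\xb)}^2+\mn{\bu-\ub}^2\le C\Delta_0$ with $C$ independent of $K$. Letting $K\to\infty$ proves \eqref{summable}. Dividing by $K$ proves the two rates, because $\|\bu^k-\ub^k\|^2$ is the sum of $\mean\|a_i^k-\bar a^k\|^2$ over $a\in\{x,y,v\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}
\begin{proof}
By \eqref{summable} and monotone convergence, $\sum_kR_k$ has finite expectation. It is therefore finite almost surely, and so $R_k\to0$ almost surely. Almost sure convergence implies convergence in probability.
\end{proof}

\end{document}
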